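\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ms}[1]{\Vert #1\Vert_{\mathrm{ms}}}

\begin{document}

\title{Sharp Error Bounds and Convex Pre-Scaler Design\\ for Biased Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) federated learning (FL) with unequal path losses can reduce its update variance by accepting a bias. Ul Abrar and Michelusi bounded the resulting ``optimality error'' by a sum of initialization, bias and variance terms. We determine how large this error can actually be. We prove a bound that improves on theirs at every round and reduces the excess over a nonzero bias term from order $\sqrt\eta$ to order $\eta$, where $\eta$ is the stepsize. Under a smaller stepsize limit, a second version needs no bounded gradients and is tight up to a constant factor for every network, dimension and round. For large networks and models in the noise-limited regime, we find the worst-case error floor exactly, for every condition number. The extremal losses are not quadratic, and their mean-square error exceeds that of the least curved quadratic by a factor of up to $4/3$. Finally, we show that pre-scaler design, previously solved only to a stationary point, is a convex problem in suitable variables.
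\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices keep their data and cooperate through a parameter server (PS) to compute
\begin{equation}
\w^*=\arg\min_{\w\in\mathbb R^d}F(\w),\qquad F(\w)\triangleq\frac1N\sum_{m\in[N]}f_m(\w),\tag{P}
\end{equation}
where $f_m$ is the loss of device $m$. Over a wireless uplink, over-the-air (OTA) computation lets the channel add the local gradients. Each device inverts its own channel and stays silent in a deep fade \cite{amiri,zhu}. When path losses differ, equal weighting forces every device to match the weakest one. Unequal weighting gives a stronger received signal, but changes the objective being minimized \cite{wang}.

Ul Abrar and Michelusi \cite[Theorem 1]{source} quantified this trade-off for strongly convex losses. They bounded the distance from the iterate to the minimizer of the reweighted objective, and added the distance from that minimizer to $\w^*$. Their journal paper \cite{journal} sharpens the bias term and covers projection, mini-batches and digital uplinks, and \cite{ncvx} treats non-convex losses. These analyses keep bias and variance separate and rely on a uniform gradient bound. The associated design problems are handled heuristically \cite{source} or by successive convex approximation \cite{journal,ncvx}. More recently, \cite{xiang} removed the bias with a different protocol, which uses a digital side channel and stores past models. Our subject is the scheme of \cite{source} itself.

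Several ingredients are known from the theory of stochastic gradient descent. Upper bounds for biased gradients appear in \cite{ajalloeian}. The idea of replacing a gradient bound by the variance at the optimum comes from \cite{bach,gower}, and \cite{cortild} obtains optimal contraction factors in that setting. Worst-case amplification of unbiased noise is studied in \cite{aybat,mohammadi}. The Markov chain viewpoint, and the fact that noise shifts the stationary mean of a non-quadratic problem, are developed in \cite{dieuleveut}. To our knowledge, the exact joint effect of bias and noise on the error floor has not been determined.

In this paper, we measure the error directly from $\w^*$. This gives a scalar recursion that improves the bound of \cite{source} at every round, even after the bias term of \cite{journal} is inserted into it (Theorem~\ref{thm:upper}). We prove matching lower bounds at every round (Theorem~\ref{thm:lower}) and an asymptotically exact formula for the error floor (Theorem~\ref{thm:floor}). The exact results rest on losses that penalize the distance to a cone, whose boundary converts noise into a drift along the bias. We then show how to minimize the floor formula globally over the pre-scalers (Theorem~\ref{thm:design}).

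\textit{Notation}: We write $[N]=\{1,\dots,N\}$ and $(x)_+=\max\{x,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\mathcal P_K$ is the projection onto $K$. For a random vector, $\ms{\mathbf v}=(\E\|\mathbf v\|^2)^{1/2}$ and $\var(\mathbf v)=\ms{\mathbf v-\E\mathbf v}^2$.

\section{System Model and over-the-air FL}
We use the model of \cite{source}. In round $t$, the PS broadcasts $\w_t$ and device $m$ computes $\g_{m,t}=\nabla f_m(\w_t)$.

\subsection{Over-the-air transmission over a fading MAC}
The multiple access channel (MAC) has coefficients $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$, independent across devices and rounds. The pre-scalers $\gamma_m\ge0$ are fixed and not all zero. Let $\chi_{m,t}$ indicate the event $|h_{m,t}|\ge\gamma_mG_{\max}/\sqrt{dE_s}$. Device $m$ sends $\chi_{m,t}\gamma_m\g_{m,t}/h_{m,t}$, which meets the per-sample energy budget $E_s$ whenever $\|\g_{m,t}\|\le G_{\max}$. Define
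\[
\tilde\gamma_m=\sqrt{\frac{d\Lambda_mE_s}{2G_{\max}^2}},\qquad
\alpha_m=\gamma_m\E\chi_{m,t}=\gamma_me^{-\gamma_m^2/(2\tilde\gamma_m^2)},\qquad \alpha=\sum_m\alpha_m .
\]
Dividing the received signal by $\alpha$, the PS obtains
\begin{equation}
\hat\g_t=\sum_m\xi_{m,t}\g_{m,t}+\frac{\mathbf z_t}{\alpha},\qquad \xi_{m,t}=\frac{\chi_{m,t}\gamma_m}{\alpha}.
\end{equation}
The noise $\mathbf z_t\sim\mathcal N(\mathbf 0,N_0\mathbf I)$, with $N_0>0$, is independent over time and of the fading. We take it real so that the iterates stay in $\mathbb R^d$, with the same total variance as in \cite{source}. Keeping only the real part of complex noise amounts to halving $N_0$.

\subsection{Biased Over-the-Air-FL}
The weight $\xi_{m,t}$ has mean and variance
\[
p_m=\frac{\alpha_m}{\alpha},\qquad v_m=p_m\frac{\gamma_m-\alpha_m}{\alpha}.
\]
Thus $\hat\g_t$ is unbiased for the gradient of $\tilde F=\sum_mp_mf_m$, whose minimizer we denote by $\tilde\w$. From a deterministic $\w_0$, the PS iterates
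\begin{equation}
\w_{t+1}=\mathcal P_{\mathcal W}(\w_t-\eta\hat\g_t),\label{update}
\end{equation}
where $\eta>0$ and $\mathcal W$ is a closed convex set containing $\w^*$. The algorithm of \cite{source} has $\mathcal W=\mathbb R^d$, and the projection was added in \cite{journal}.

\section{Convergence Analysis and pre-scaler design}
Let $E_t=\|\w_t-\w^*\|^2$. We study the optimality error $\sqrt{\E[E_t]}$ and write $r_0=\sqrt{E_0}$. The assumptions are those of \cite{source}.

\noindent\textbf{Assumption 1.} Each $f_m$ is $L_m$-smooth and $\mu_m$-strongly convex, with $\mu_m>0$. We put $\tilde L=\sum_mp_mL_m$, $\tilde\mu=\sum_mp_m\mu_m$ and $\rho=1-\eta\tilde\mu$.

\noindent\textbf{Assumption 2.} The vectors $\bb_m=\nabla f_m(\w^*)$ satisfy $\frac1N\sum_m\|\bb_m\|^2\le\kappa^2$.

\noindent\textbf{Assumption 3.} $\|\g_{m,t}\|\le G_{\max}$ for all $m$ and $t$.

Assumption 1 is in force throughout. Assumption 3 conflicts with strong convexity on an unbounded domain, as noted in \cite{journal}, and we use it only in Theorem~\ref{thm:upper}(b). Elsewhere, $G_{\max}$ is only a parameter of the transmit rule.

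The bias, transmission variance and noise variance at $\w^*$ are described by
\[
b=\Big\|\sum_mp_m\bb_m\Big\|,\qquad \tau^2=\sum_mv_m\|\bb_m\|^2,\qquad \sigma_z^2=\frac{dN_0}{\alpha^2},\qquad\sigma^2=\tau^2+\sigma_z^2 .
\]
Since $\sum_m\bb_m=\mathbf 0$, Assumption 2 and the Cauchy--Schwarz inequality give
\begin{equation}
b^2\le b_\kappa^2\triangleq N\kappa^2\sum_m\Big(p_m-\frac1N\Big)^2,\qquad \tau^2\le\tau_\kappa^2\triangleq N\kappa^2\max_mv_m .\label{kappa}
\end{equation}
Our benchmark, valid under Assumptions 1--3 for $\eta\le2/(\tilde\mu+\tilde L)$, is
\begin{equation}
\sqrt{\E[E_t]}\le\rho^t\|\w_0-\tilde\w\|+\frac{b_\kappa}{\tilde\mu}+\sqrt{\frac{\eta\zeta}{\tilde\mu}},\qquad \zeta=G_{\max}^2\sum_mv_m+\sigma_z^2.\label{old}
\end{equation}
This is \cite[Theorem 1]{source}, with $N\kappa\max_m|p_m-1/N|$ replaced by the smaller quantity $b_\kappa$ used in \cite{journal}.

\subsection{Main Convergence Results}
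For $r,b,s\ge0$, define $R_t(r,b,s)$ by $R_0=r$ and
\begin{equation}
R_{t+1}^2=(\rho R_t+\eta b)^2+\eta^2s^2 .\label{R}
\end{equation}
The growth of the transmission variance away from $\w^*$ is controlled by
\[
\nu^2=\sum_mv_m\mu_m^2,\qquad \lambda=\max_m\frac{\gamma_m-\alpha_m}{\alpha}(\mu_m+L_m).
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
(a) Suppose that, for some $\theta\in(0,1)$,
\begin{equation}
\eta\,(\tilde\mu+\tilde L+\lambda/\theta)\le2.\label{step}
\end{equation}
Then $\sqrt{\E[E_t]}\le r_t$ for all $t$, where
\begin{equation}
r_{t+1}^2=\underbrace{(\rho r_t+\eta b)^2}_{\text{contraction and bias}}+\underbrace{\eta^2\Big(\frac{\tau}{\sqrt{1-\theta}}+\nu r_t\Big)^2}_{\text{transmission variance}}+\underbrace{\eta^2\sigma_z^2}_{\text{noise variance}}.\label{rec}
\end{equation}
The sequence $r_t$ converges monotonically to the unique fixed point $r_\infty$ of \eqref{rec}. Moreover, $|r_t-r_\infty|\le\bar\rho^{\,t}|r_0-r_\infty|$, where $\bar\rho^2=\rho^2+\eta^2\nu^2\le\rho$.

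(b) If Assumption 3 holds and $\eta\le2/(\tilde\mu+\tilde L)$, then $\sqrt{\E[E_t]}\le R_t(r_0,b,\sqrt\zeta)$. Under Assumption 2, this bound is at most the right-hand side of \eqref{old} for every $t$.
\end{theorem}

All proofs are in the Appendix. Part (b) uses Assumption 3 only through $\var(\hat\g_t\mid\w_t)\le\zeta$, so it also applies to the mini-batch and digital estimators of \cite{journal}. Solving for the fixed point of \eqref{R} gives
\begin{equation}
R_\infty(b,s)=\frac{\rho b+\sqrt{b^2+(1-\rho^2)s^2}}{(1+\rho)\tilde\mu}\le\frac b{\tilde\mu}+\frac{\eta s^2}{2b},\label{Rinf}
\end{equation}
where the inequality assumes $b>0$. For a biased design, noise therefore adds $O(\eta)$ to the bias term, whereas \eqref{old} adds order $\sqrt\eta$.

Part (a) removes $G_{\max}$ from the variance. Its stepsize restriction is mild for $\gamma_m\le\tilde\gamma_m$, which is the only range needed in Section~\ref{sec:design}. There $(\gamma_m-\alpha_m)/\alpha\le(\sqrt e-1)p_m$, so $\lambda\le0.65(\tilde\mu+\tilde L)$. If also $p_m=O(1/N)$, the $L_m$ are comparable and $\eta(\tilde\mu+\tilde L)$ stays away from $2$, then \eqref{step} holds with $\theta=O(1/N)$.

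We next ask how much of \eqref{rec} is necessary. From now on, $\mathcal W=\mathbb R^d$. Fix the network, the pre-scalers, $\eta$, $r_0$, the constants $\mu_m,L_m$, and any vectors $\bb_m$ with zero sum. Let $W_t$ be the supremum of $\sqrt{\E[E_t]}$ over all losses and initial points consistent with these data. Let $W_\infty$, the \emph{worst-case floor}, be the supremum of $\limsup_t\sqrt{\E[E_t]}$ over the same class. Define
\[
\omega=\frac1{\sigma^2}\bigg(\frac{\sigma_z^2}{d}+\min\Big\{\tau^2,\Big\|\sum_m\frac{\gamma_m^2}{\alpha^2}\bb_m\bb_m^\top\Big\|\Big\}\bigg)\le\frac1d+\frac{\tau^2}{\sigma^2}.
\]
This number is small when the noise is spread over many directions. In particular, it is small when $d$ is large and receiver noise dominates.

\begin{theorem}[Tightness at every round]\label{thm:lower}
Assume \eqref{step}, and let $\delta=\sqrt{\theta/2}$. For every $t\ge1$:

(a) $\displaystyle \frac{(1-\delta)\sqrt{1-\theta}}{\sqrt3\,(1+\delta)}\;r_t\le W_t\le r_t$.

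(b) With $\epsilon_t=2/(\eta\tilde Lt)+4\tilde\mu/\tilde L$,
\[
W_t\ge\big(1-2\epsilon_t^{1/3}-3\sqrt\omega\big)r_t-4\sqrt\theta\max\{r_0,r_t\}.
\]
\end{theorem}

Part (a) holds in every dimension and for every choice of the $\bb_m$. Part (b) shows that $W_t/r_t\to1$ when $\epsilon_t,\omega,\theta\to0$ with $r_0/r_t$ bounded. This limit requires a large condition number. In steady state, we can treat all condition numbers.

\begin{theorem}[The error floor]\label{thm:floor}
For $\tilde\mu\le a\le\min\{\tilde L,1/\eta\}$, let
\[
V(a)=\frac{\eta\sigma^2}{a(2-\eta a)},\qquad
M(a)=\frac b2\Big(\frac1{\tilde\mu}+\frac1{\tilde L}\Big)+\sqrt{\frac{b^2}4\Big(\frac1{\tilde\mu}-\frac1{\tilde L}\Big)^2+\frac{(a-\tilde\mu)(\tilde L-a)}{\tilde\mu\tilde L}V(a)},
\]
and define
\begin{equation}
R^\star(b,\sigma)=\max_{a}\sqrt{M(a)^2+V(a)} .\label{Rstar}
\end{equation}
If \eqref{step} holds with $\theta\le1/4$, then
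\[
1-6\sqrt\theta-3\sqrt\omega\;\le\;\frac{W_\infty}{R^\star(b,\sigma)}\;\le\;1+6\sqrt\theta .
\]
Moreover, with $Q^2=b^2/\tilde\mu^2+V(\tilde\mu)$, we have $Q\le R^\star(b,\sigma)\le R_\infty(b,\sigma)\le 2Q/\sqrt3$, and $R^\star/Q$ can be arbitrarily close to $2/\sqrt3$.
\end{theorem}

Here $a$ is the effective curvature acting on the fluctuations, $V(a)$ is their variance, and $M(a)$ is the distance from the stationary mean to $\w^*$. The choice $a=\tilde\mu$ gives $Q$ and corresponds to quadratic losses with Hessians $\mu_m\mathbf I$. An intermediate $a$ reduces the variance but lets the mean move beyond $b/\tilde\mu$. Thus bias and variance add neither in root mean square, as in \eqref{old}, nor in mean square, as in $Q$.

\subsection{OTA pre-scalers design}\label{sec:design}
As in \cite{journal}, let $\mu_m=\mu$ and $L_m=L$ for all $m$. Fix $\eta<2/(\mu+L)$ and $\theta\in(0,1/4]$, and let $N,d\ge2$. With $\sigma_\kappa^2=\tau_\kappa^2+\sigma_z^2$, consider
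\begin{equation}
\min_{\{\gamma_m\}}\ \Psi\triangleq R^\star(b_\kappa,\sigma_\kappa)\quad\text{subject to \eqref{step}}.\tag{P1}\label{P1}
\end{equation}
Let $W^\kappa$ be the supremum of $W_\infty$ over all $\{\bb_m\}$ allowed by Assumption 2. Let $\Gamma_m:[0,\tilde\gamma_m/\sqrt e]\to[0,\tilde\gamma_m]$ be the inverse of $\gamma_m\mapsto\alpha_m$.

\begin{theorem}[Global design]\label{thm:design}
Problem \eqref{P1} has a minimizer with $\gamma_m\le\tilde\gamma_m$ for all $m$. On this range it is a convex program in the variables $(p_1,\dots,p_N)$ and $\beta=1/\alpha$, and the pre-scalers are recovered as $\gamma_m=\Gamma_m(p_m/\beta)$. For every feasible design, with $\omega_\kappa=1/d+\tau_\kappa^2/\sigma_z^2$,
\begin{equation}
\max\Big\{\frac3{10},\,1-6\sqrt\theta-4\sqrt{\omega_\kappa}\Big\}\le\frac{W^\kappa}{\Psi}\le1+6\sqrt\theta .\label{design}
\end{equation}
\end{theorem}

The solution of \eqref{P1} therefore minimizes the true worst-case floor over feasible designs up to an absolute constant. As $\theta\to0$, it is asymptotically at least as good as any design with $\omega_\kappa\to0$. The proof shows that each $\sqrt{v_m}$ is convex in these variables. Consequently, the same substitution makes convex the time-independent part of the design objective in \cite{source} (for common $\mu$), and the design objective in \cite{ncvx}.

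\section{Numerical Results}
We illustrate the results by evaluating the formulas; no training experiment is reported. Suppose that half of the devices have nine times the channel gain of the others, and take $\gamma_m=\tilde\gamma_m$. Then $p_m\in\{\frac3{2N},\frac1{2N}\}$. With $\mu=1$ and $\kappa=2$, the bias term equals $1$ both in \cite{source} and in \eqref{old}.

Let $N,d\to\infty$ with $\sigma_z^2=199$ fixed. Then $\omega_\kappa\to0$ and we may take $\theta\to0$, so $R^\star$ is the limiting worst-case floor. We evaluate \eqref{old} at $t=\infty$ with zero transmission variance, its most favorable value.
\begin{center}
\begin{tabular}{cc|cccc}
$\eta$&$L$&Bound \eqref{old}&Theorem \ref{thm:upper}: $r_\infty$&Worst case: $R^\star$&Quadratic: $Q$\\\hline
$10^{-2}$&1&2.411&1.617&1.414&1.414\\
$10^{-2}$&9&2.411&1.617&1.501&1.414\\
$10^{-2}$&99&2.411&1.617&1.585&1.414\\
$10^{-4}$&99&1.141&1.010&1.009&1.005
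\end{tabular}
\end{center}
As $L$ grows, the worst case moves from $Q$ toward $r_\infty$. In the last row, \eqref{old} overstates the contribution of noise by a factor of about sixteen.

\section{Conclusion}
We characterized the optimality error of biased OTA-FL up to a constant factor at every round, found its asymptotically exact worst-case floor, and reduced pre-scaler design to a convex program. The lower bounds concern the unprojected update \eqref{update} and do not restrict other protocols. The exact constant remains open in finite time at bounded condition number, and when $\theta$ or $\omega$ is not small.

\appendix
Translate so that $\w^*=\mathbf 0$. We write $\mu,L$ for $\tilde\mu,\tilde L$, and set
\[
\ell=L-\mu,\quad \bar\bb=\sum_mp_m\bb_m,\quad \tau'=\frac{\tau}{\sqrt{1-\theta}},\quad A_t^2=\sum_{j<t}\rho^{2j},\quad \T(\w)=\w-\eta\nabla\tilde F(\w).
\]
By induction, $R_t$ is nondecreasing, convex and positively homogeneous in $(r,b,s)\ge0$, and hence subadditive. Since $R_t(0,0,s)=\eta A_ts$, we have
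\begin{equation}
R_t(r,b,s+s')\le R_t(r,b,s)+\eta A_ts',\qquad R_t(r,b,0)=\rho^tr+(1-\rho^t)\frac b\mu.\label{sub}
\end{equation}
The definitions give $\nu^2\le\mu\lambda/2$, and \eqref{step} gives $\eta\lambda\le2\theta\rho$. Therefore, under \eqref{step},
\begin{equation}
\eta^2\nu^2\le\theta\rho(1-\rho),\qquad\bar\rho^2\le\rho,\qquad \eta\nu A_t\le\delta=\sqrt{\theta/2}.\label{nu}
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
Write $\nabla f_m(\w)=\bb_m+\mu_m\w+\q_m$, and let $\q=\sum_mp_m\q_m$ and $D=\langle\q,\w\rangle$. The function $f_m-\frac{\mu_m}2\|\cdot\|^2$ is convex and $(L_m-\mu_m)$-smooth, and the analogous statement holds for $\tilde F$. Monotonicity and co-coercivity of gradients \cite[Theorem 2.1.5]{nesterov} give
\begin{equation}
\langle\q_m,\w\rangle\ge0,\qquad\|\q_m\|^2\le(L_m-\mu_m)\langle\q_m,\w\rangle,\qquad\|\q\|^2\le\ell D.\label{coco}
\end{equation}
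It follows that
\begin{equation}
\|\T(\w)-\T(\mathbf 0)\|^2=\|\rho\w-\eta\q\|^2\le\rho^2\|\w\|^2-\eta\big(2-\eta(\mu+L)\big)D.\label{contr}
\end{equation}
The same calculation at two arbitrary points shows that $\T$ is $\rho$-Lipschitz for $\eta\le2/(\mu+L)$. Projection does not increase the distance to $\mathbf 0$, so
\begin{equation}
\E[E_{t+1}\mid\w_t]\le\|\T(\w_t)\|^2+\eta^2\Big(\sum_mv_m\|\g_{m,t}\|^2+\sigma_z^2\Big).\label{cond}
\end{equation}

\emph{Part (b).} Since $\|\T(\mathbf 0)\|=\eta b$, the right-hand side of \eqref{cond} is at most $(\rho\|\w_t\|+\eta b)^2+\eta^2\zeta$. Take expectations, use $\E\|\w_t\|\le\ms{\w_t}$, and induct. For the comparison with \eqref{old}, combine \eqref{sub} with $r_0\le\|\w_0-\tilde\w\|+b/\mu$, $b\le b_\kappa$ and $\eta^2A_t^2\le\eta/\mu$.

\emph{Part (a).} Put $X=\sqrt{\lambda D}$. By \eqref{contr} and \eqref{step},
\[
\|\T(\w)\|^2\le(\rho\|\w\|+\eta b)^2-\eta^2X^2/\theta.
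\]
By \eqref{coco} and $v_m(\mu_m+L_m)\le\lambda p_m$,
\begin{equation}
\sum_mv_m\big(2\mu_m\langle\q_m,\w\rangle+\|\q_m\|^2\big)\le X^2.\label{X}
\end{equation}
Expanding the square and applying Cauchy--Schwarz, we get
\[
\sum_mv_m\|\nabla f_m(\w)\|^2\le(\tau+\nu\|\w\|)^2+X^2+2\tau X.
\]
Thus, with $X_t$ the value of $X$ at $\w_t$,
\begin{equation}
\E[E_{t+1}\mid\w_t]\le(\rho\|\w_t\|+\eta b)^2+\eta^2\Big[(\tau+\nu\|\w_t\|)^2+\sigma_z^2+2\tau X_t-\Big(\frac1\theta-1\Big)X_t^2\Big].\label{one}
\end{equation}
The last two terms in the bracket sum to at most $\tau^2\theta/(1-\theta)=\tau'^2-\tau^2$. The bracket is therefore at most $(\tau'+\nu\|\w_t\|)^2+\sigma_z^2$, and induction gives $\ms{\w_t}\le r_t$. The map $r_t\mapsto r_{t+1}$ is nondecreasing and $\bar\rho$-Lipschitz, which proves the remaining claims.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}(a)}
Let $M_t=(1-\rho^t)b/\mu$, and let $r_t^0$ solve \eqref{rec} from the initial value $0$. This sequence is nondecreasing, so $r_t^0\le R_t(0,b,\sigma/\sqrt{1-\theta}+\nu r_t^0)$. By \eqref{sub}, \eqref{nu} and the Lipschitz property,
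\begin{equation}
r_t\le\bar\rho^{\,t}r_0+r_t^0\le\bar\rho^{\,t}r_0+\frac{M_t+\eta A_t\sigma}{(1-\delta)\sqrt{1-\theta}}.\label{rup}
\end{equation}

Take $f_m(\w)=\langle\bb_m,\w\rangle+\frac{\mu_m}2\|\w\|^2$. Then $\w_t=\Pi_t\w_0+\w_t^0$, where $\w_t^0$ is the trajectory started at $\mathbf 0$ and $\Pi_t=\prod_{j<t}(1-\eta\sum_m\xi_{m,j}\mu_m)$. We have $\E\Pi_t^2=\bar\rho^{2t}$ and $\|\E\w_t^0\|=M_t$. For $V_j=\var(\w_j^0)$ and $j<t$, Jensen's inequality and the triangle inequality give
\[
V_{j+1}=\rho^2V_j+\eta^2\Big(\sum_mv_m\E\|\bb_m+\mu_m\w_j^0\|^2+\sigma_z^2\Big)\ge\rho^2V_j+\eta^2(\sigma-\nu M_t)_+^2 .
\]
Summing this recursion and using \eqref{nu},
\begin{equation}
M_t+\eta A_t\sigma\le(1+\delta)\big(M_t+\sqrt{V_t}\big).\label{quad}
\end{equation}
Averaging over the initial points $\pm\w_0$ yields
\[
W_t^2\ge\bar\rho^{2t}r_0^2+M_t^2+V_t\ge\tfrac13\big(\bar\rho^{\,t}r_0+M_t+\sqrt{V_t}\big)^2.
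\]
Together with \eqref{rup} and \eqref{quad}, this proves the lower bound. The upper bound is Theorem~\ref{thm:upper}(a).\hfill$\square$

\subsection{Reduction to a planar recursion}
We first replace the gradient noise by its value at $\w^*$. Let $\mathbf n_t=\sum_m(\xi_{m,t}-p_m)\bb_m+\mathbf z_t/\alpha$. These vectors are i.i.d.\ and centered, with variance $\sigma^2$. Define $\w_0^\circ=\w_0$ and $\w_{t+1}^\circ=\T(\w_t^\circ)-\eta\mathbf n_t$.

\begin{lemma}\label{lem:freeze}
Under \eqref{step} with $\theta\le1/4$,
\[
\ms{\w_t-\w_t^\circ}^2\le\tfrac92\theta\max\{r_0,r_t\}^2,\qquad\limsup_t\ms{\w_t-\w_t^\circ}^2\le\tfrac92\theta r_\infty^2.
\]
\end{lemma}
\begin{proof}
Insert $2\tau X_j\le\tau^2+X_j^2$ and $\ms{\w_j}\le r_j$ into \eqref{one} to obtain
\[
\E[E_{j+1}]-\rho^2\E[E_j]\le r_{j+1}^2-\rho^2r_j^2+\eta^2\tau^2-\eta^2(1/\theta-2)\E X_j^2 .
\]
Multiply by $\rho^{2(t-1-j)}$ and sum over $j<t$. Since $\eta A_t\tau\le r_t$ and $1/\theta-2\ge1/(2\theta)$, we get $\eta^2\sum_{j<t}\rho^{2(t-1-j)}\E X_j^2\le4\theta r_t^2$. Next,
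\[
\w_{j+1}-\w_{j+1}^\circ=\T(\w_j)-\T(\w_j^\circ)-\eta\sum_m(\xi_{m,j}-p_m)(\g_{m,j}-\bb_m).
\]
Given the past, the sum is centered, and by \eqref{X} its variance is at most $\nu^2E_j+X_j^2$. Hence
\[
\ms{\w_t-\w_t^\circ}^2\le4\theta r_t^2+\eta^2\nu^2\sum_{j<t}\rho^{2(t-1-j)}r_j^2 .
\]
Both claims follow from \eqref{nu} and the monotone convergence of $r_j$.
\end{proof}

We now construct the extremal losses. We may assume $\omega<1/9$, since otherwise the lower bounds involving $\omega$ are trivial. In particular $d\ge2$, because $\omega=1$ when $d=1$.

Choose orthonormal $\e,\e'$ with $\bar\bb=-b\e$. Put $\w^\perp=\w-\langle\w,\e\rangle\e$ and $\pi(\w)=(\langle\w,\e\rangle,\|\w^\perp\|)$. For an angle $\phi$ between $0^\circ$ and $90^\circ$ inclusive, and $c\in[0,1]$, define
\begin{equation}
\begin{aligned}
K&=\{\w:\|\w^\perp\|\cos\phi\le\langle\w,\e\rangle\sin\phi\},\\
f_m(\w)&=\langle\bb_m,\w\rangle+\frac{\mu_m}2\|\w\|^2+\frac{c(L_m-\mu_m)}2\|\w-\mathcal P_K\w\|^2 .
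\end{aligned}\label{cone}
\end{equation}
Half the squared distance to a closed convex set is convex and $1$-smooth, with gradient $\w-\mathcal P_K\w$. These losses thus satisfy Assumption 1 and have $\nabla f_m(\mathbf 0)=\bb_m$.

Let $k=c\eta\ell$, $\hat\sigma=\sigma\sqrt{1-2\omega}$ and $\hat s=\eta\hat\sigma$. Starting from $u_0,y_0\ge0$, define the deterministic recursion
\begin{equation}
\begin{aligned}
Z_t&=y_t\cos\phi-u_t\sin\phi,& u_{t+1}&=\rho u_t+k(Z_t)_+\sin\phi+\eta b,\\
y_t'&=|\rho y_t-k(Z_t)_+\cos\phi|,& y_{t+1}&=\sqrt{y_t'^2+\hat s^2}.
\end{aligned}\label{planar}
\end{equation}
At $\w=u_t\e+y_t\e'$, we have $\w-\mathcal P_K\w=(Z_t)_+(\cos\phi\,\e'-\sin\phi\,\e)$, and so $\pi(\T(\w))=(u_{t+1},y_t')$.

\begin{lemma}\label{lem:planar}
For the losses \eqref{cone},
\[
\ms{\pi(\w_t^\circ)-(u_t,y_t)}^2\le\rho^{2t}\|\pi(\w_0)-(u_0,y_0)\|^2+2\omega\eta^2\sigma^2A_t^2.
\]
\end{lemma}
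\begin{proof}
We first show that $\var\Phi(\mathbf n_t)\le\omega\sigma^2$ for every convex $1$-Lipschitz $\Phi$. We use two cases of the inequality $\var f\le\E\|\nabla f\|^2$ \cite[Theorems 3.17 and 3.20]{blm}. It holds for differentiable, separately convex functions of independent variables in $[0,1]$. It also holds for smooth, and by approximation Lipschitz, functions of a standard Gaussian vector.

The Gaussian case bounds the variance of $\Phi(\mathbf n_t)$ given the $\chi_{m,t}$ by $\sigma_z^2/d$. The conditional mean is a smooth, convex, $1$-Lipschitz function of $\sum_m\xi_{m,t}\bb_m$, so its variance is at most $\tau^2$. Its partial derivatives in $\chi_{m,t}$ have the form $(\gamma_m/\alpha)\langle\bb_m,\mathbf v\rangle$ with a common $\|\mathbf v\|\le1$. By the convex case, its variance is also at most $\|\sum_m(\gamma_m/\alpha)^2\bb_m\bb_m^\top\|$. The law of total variance proves the claim.

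Condition on $\w_t^\circ$, and write $(U,Y)=\pi(\T(\w_t^\circ))$ and $(U^+,Y^+)=\pi(\w_{t+1}^\circ)$. Then $\E U^+=U$ and $\E[(U^+)^2+(Y^+)^2]=U^2+Y^2+\eta^2\sigma^2$. By the claim, $U^+$ and $Y^+$ each have variance at most $\omega\eta^2\sigma^2$. Hence $(\E Y^+)^2\ge Y^2+\hat s^2$, and Cauchy--Schwarz gives $y_{t+1}\E Y^+\ge y_t'Y+\hat s^2$. Expanding the square,
\[
\E\|(U^+,Y^+)-(u_{t+1},y_{t+1})\|^2\le\|(U,Y)-(u_{t+1},y_t')\|^2+2\omega\eta^2\sigma^2 .
\]
The map $\T$ commutes with orthogonal maps fixing $\e$, so we may align $\e'$ with $(\w_t^\circ)^\perp$. Since $\T$ is $\rho$-Lipschitz and $\pi$ is $1$-Lipschitz, the first term on the right is at most $\rho^2\|\pi(\w_t^\circ)-(u_t,y_t)\|^2$. Iterating proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}
We may assume $\epsilon_t<1/8$, $\omega<1/9$ and $\theta<1/16$. In \eqref{cone}, choose $\sin\phi=\epsilon_t^{1/6}$, and choose $c$ so that $k=\min\{\eta\ell,\rho\}$. Start from $\w_0=r_0\e$ and $(u_0,y_0)=(r_0,0)$. As $k\le\rho$ and $(Z_j)_+\le y_j$, the absolute value in \eqref{planar} can be dropped. Let $\Delta_j=y_{j+1}-y_j'\ge0$.

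\emph{The planar trajectory stays near the cone.} The number $Z_j'=y_j'\cos\phi-u_{j+1}\sin\phi$ equals $\rho Z_j-k(Z_j)_+-\eta b\sin\phi$. It therefore satisfies $(Z_j')_+\le(\rho-k)(Z_j)_+$, and also $(Z_j')_+\le y_j'$. Since $y\mapsto\sqrt{y^2+\hat s^2}-y$ is decreasing,
\[
(Z_{j+1})_+\le(Z_j')_++\Delta_j\le\sqrt{(Z_j')_+^2+\hat s^2}\le\sqrt{(\rho-k)^2(Z_j)_+^2+\hat s^2}.
\]
We have $(Z_0)_+=0$ and $1-(\rho-k)^2\ge\min\{\eta L,1\}\ge\eta L/2$. Thus $(Z_j)_+\le\bar Z\triangleq\hat s\sqrt{2/(\eta L)}$ for all $j$.

\emph{It advances along the cone.} Define
\[
P_j=u_j\cos\phi+y_j\sin\phi+\bar Z/\sin\phi .
\]
Then $P_j\sin\phi=y_j-Z_j\cos\phi+\bar Z\ge y_j$. By \eqref{planar}, $P_{j+1}-\Delta_j\sin\phi\ge\rho P_j+\eta b\cos\phi$. Consequently,
\[
(\rho P_j+\eta b\cos\phi)^2\le(P_{j+1}-\Delta_j\sin\phi)^2\le P_{j+1}^2-2y_{j+1}\Delta_j+\Delta_j^2=P_{j+1}^2-\hat s^2 .
\]
Induction gives $P_t\ge\hat R\cos\phi$, where $\hat R=R_t(r_0,b,\hat\sigma)\ge\hat sA_t$.

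The inequality $(1-x)^t\le1/(1+tx)$ at $x=1-\rho^2$ gives $A_t^{-2}\le1/t+2\eta\mu$. Hence $\bar Z\le\epsilon_t^{1/2}\hat R$, and
\[
\|(u_t,y_t)\|\ge P_t-\bar Z/\sin\phi\ge(1-2\epsilon_t^{1/3})\hat R .
\]
Now $\hat R\ge\sqrt{1-2\omega}\,R_t(r_0,b,\sigma)$, $\eta\sigma A_t\le R_t(r_0,b,\sigma)$, and $\sqrt{1-2\omega}-\sqrt{2\omega}\ge1-3\sqrt\omega$. Lemma~\ref{lem:planar} therefore yields
\[
\ms{\w_t^\circ}\ge(1-2\epsilon_t^{1/3}-3\sqrt\omega)R_t(r_0,b,\sigma).
\]

\emph{Return to the original iteration.} Let $\bar r=\max\{r_0,r_t\}$. Comparing \eqref{rec} with \eqref{R} and using \eqref{sub},
\[
r_t\le R_t(r_0,b,\sigma+\tau'-\tau+\nu\bar r)\le R_t(r_0,b,\sigma)+(\theta+\delta)\bar r,
\]
because $\tau'-\tau\le\theta\tau'$ and $\eta A_t\tau'\le r_t$. Lemma~\ref{lem:freeze} and the inequality $\theta+\delta+\sqrt{9\theta/2}\le4\sqrt\theta$ finish the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:floor}}
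Note that $M(a)\ge b/\mu$ is the larger root of
\begin{equation}
(\mu M-b)(LM-b)=(a-\mu)(L-a)V(a).\label{root}
\end{equation}
Also, $R^\star$ is nondecreasing and positively homogeneous in $(b,\sigma)$. Taking $a=\mu$ gives $R^\star\ge Q$, where $V(\mu)=\eta^2\sigma^2A_\infty^2$. For $\theta\le1/4$, \eqref{rup} then gives $r_\infty\le1.8\sqrt2\,R^\star$. By Lemma~\ref{lem:freeze},
\begin{equation}
\limsup_t\ms{\w_t-\w_t^\circ}\le6\sqrt\theta\,R^\star,\label{transfer}
\end{equation}
so it suffices to study $\w_t^\circ$.

\emph{Upper bound.} Consider any admissible losses. As in \cite{dieuleveut}, coupling two chains through the same noise shows that the transition kernel of $\w_t^\circ$ is a $\rho$-contraction in the quadratic Wasserstein distance. The chain thus converges, with its second moment, to a stationary law.

Let $\w$ have this law, and put $\g=\nabla\tilde F(\w)$, $M=\|\E\w\|$, $V=\var(\w)>0$ and $U=\E\|\g\|^2$. Stationarity gives
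\[
\E\g=\mathbf 0,\qquad V=\var(\T(\w))+\eta^2\sigma^2,\qquad 2\E\langle\g,\w\rangle=\eta(U+\sigma^2).
\]
Define $a\le1/\eta$ by $\var(\T(\w))=(1-\eta a)^2V$. A $C$-Lipschitz map multiplies the variance by at most $C^2$. Therefore $a\ge\mu$, $V=V(a)$ and $U\le L^2V$. Minkowski's inequality applied to the centered version of $\w=\T(\w)+\eta\g$ gives $U\ge a^2V$. In particular, $a\le L$.

The last inequality in \eqref{coco} can be rewritten as
\[
\|\g-\bar\bb\|^2+\mu L\|\w\|^2\le(\mu+L)\langle\g-\bar\bb,\w\rangle.
\]
Taking expectations and using $-\langle\bar\bb,\E\w\rangle\le bM$, we obtain
\[
(\mu M-b)(LM-b)\le\frac{\eta(\mu+L)}2(U+\sigma^2)-U-\mu LV .
\]
The right-hand side is nonincreasing in $U$. At $U=a^2V$ it equals $(a-\mu)(L-a)V$, since $\eta\sigma^2=a(2-\eta a)V$. By \eqref{root}, $M\le M(a)$. Hence $\ms{\w}^2=M^2+V\le(R^\star)^2$.

\emph{Lower bound.} Take any admissible $a$, and evaluate $M=M(a)$ and $V=V(a)$ with $\hat\sigma$ in place of $\sigma$. Set $\mathbf h=(b-\mu M,(a-\mu)\sqrt V)$. Equation \eqref{root} says exactly that
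\[
\ell\,\langle\mathbf h,(M,\sqrt V)\rangle=\|\mathbf h\|^2.
\]
If $\mathbf h=\mathbf 0$, take $c=0$ in \eqref{cone}. Otherwise, take $c=1$ and choose $\phi$ with $\mathbf h/\|\mathbf h\|=(-\sin\phi,\cos\phi)$. This is possible because $M\ge b/\mu$ and $a\ge\mu$.

In either case, at $(u_0,y_0)=(M,\sqrt V)$ we have $k(Z_0)_+(-\sin\phi,\cos\phi)=\eta\mathbf h$. Then \eqref{planar} gives $u_1=M$, $y_0'=(1-\eta a)\sqrt V$ and $y_1=\sqrt V$. Thus $(M,\sqrt V)$ is a fixed point. For the maximizing $a$, Lemma~\ref{lem:planar} gives
\[
\lim_t\ms{\w_t^\circ}\ge R^\star(b,\hat\sigma)-\sqrt{2\omega}\,\eta\sigma A_\infty\ge(1-3\sqrt\omega)R^\star(b,\sigma).
\]
With \eqref{transfer}, this proves both bounds on $W_\infty$.

\emph{Comparison with $Q$.} Carry out the same fixed-point construction in $\mathbb R^2$ with $\hat s=\eta\sigma$. The norm $r$ of the fixed point satisfies $r^2\le(\rho r+\eta b)^2+\eta^2\sigma^2$, so $R^\star\le R_\infty$. With $B=b/\mu\le R_\infty$, the fixed-point equation of \eqref{R} reads
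\[
R_\infty^2=\frac{2\rho BR_\infty+(1-\rho)B^2}{1+\rho}+V(\mu)\le BR_\infty+V(\mu).
\]
Hence $Q^2\ge R_\infty^2-BR_\infty+B^2\ge\frac34R_\infty^2$. For sharpness, fix $\mu$ and $b>0$, and let $L\to\infty$ with $\eta=1/L$, $a=\sqrt{\mu L}$ and $V(\mu)=2B^2$. Then $M(a)\to2B$, while $Q=\sqrt3B$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:design}}
\emph{Convexity.} As observed in \cite{ncvx}, replacing $\gamma_m>\tilde\gamma_m$ by $\Gamma_m(\alpha_m)$ preserves $\alpha_m$ and decreases $v_m$. It does not increase $\lambda$ or $\Psi$. The remaining designs correspond bijectively to the pairs $(p,\beta)$ with $p$ in the probability simplex and $p_m\le\beta\tilde\gamma_m/\sqrt e$ for all $m$.

The number $T=\gamma_m^2/\tilde\gamma_m^2\in[0,1]$ solves $Te^{-T}=x$, where $x=\alpha_m^2/\tilde\gamma_m^2\le1/e$. The Lagrange series for this equation \cite{corless} is $e^{rT}=\sum_{n\ge0}r(n+r)^{n-1}x^n/n!$ for $r>0$. Take $r=1/2$, and note that $\gamma_m/\alpha_m=e^{T/2}$ and $\alpha_m=p_m/\beta$. With $c_n=(n+\frac12)^{n-1}/(2\,n!)>0$, we obtain
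\[
\frac{\gamma_m-\alpha_m}\alpha=\sum_{n\ge1}c_n\frac{p_m^{2n+1}}{(\tilde\gamma_m\beta)^{2n}},\qquad
\sqrt{v_m}=\bigg(\sum_{n\ge1}c_n\Big[\frac{p_m^{n+1}}{(\tilde\gamma_m\beta)^n}\Big]^2\bigg)^{1/2}.
\]
Each function $p_m^{n+1}/\beta^n$ is convex, being the perspective of a convex power. A Euclidean norm of nonnegative convex functions is convex, and pointwise limits preserve convexity. Both displayed quantities are therefore convex in $(p,\beta)$.

It follows that \eqref{step} is a convex constraint. The functions $b_\kappa$, $\tau_\kappa$, $\sigma_z=\beta\sqrt{dN_0}$ and $\sigma_\kappa$ are also convex. For each $a$, both $M(a)$ and $\sqrt{V(a)}$ are nonnegative, convex and nondecreasing in $(b,\sigma)$. The same then holds for $R^\star$, so $\Psi$ is convex. The feasible set is closed and contains any point of the simplex paired with a large enough $\beta$. Since $\Psi$ is continuous and tends to infinity with $\beta$, a minimizer exists.

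\emph{Proof of \eqref{design}.} The upper bound follows from Theorem~\ref{thm:floor} and \eqref{kappa}. Let $(s_m)\in\mathbb R^N$ be the unit vector along $(p_m-1/N)$, or any zero-sum unit vector if $p$ is uniform. Let $\e,\e'\in\mathbb R^d$ be orthonormal.

The choice $\bb_m=\kappa\sqrt Ns_m\e$ has $b=b_\kappa$, $\omega\le\omega_\kappa$ and $\sigma\ge\sigma_z\ge(1-\sqrt{\omega_\kappa})\sigma_\kappa$. Theorem~\ref{thm:floor} then gives $W^\kappa\ge(1-6\sqrt\theta-4\sqrt{\omega_\kappa})\Psi$.

For the other bound, let $m^*$ maximize $v_m$, and let $(s_m')$ be the unit vector along $(\mathbf 1\{m=m^*\}-1/N)$. Then $(s'_{m^*})^2\ge1/2$. The choice $\bb_m=\kappa\sqrt{N/3}\,(s_m\e+\sqrt2s_m'\e')$ satisfies Assumption 2 and has $b\ge b_\kappa/\sqrt3$ and $\sigma\ge\sigma_\kappa/\sqrt3$. Using $R^\star\le R_\infty$, \eqref{sub}, and the limit $t\to\infty$ in \eqref{quad}, we conclude that
\[
\Psi\le\sqrt3\Big(\frac b\mu+\eta A_\infty\sigma\Big)\le\sqrt6\,(1+\delta)W^\kappa\le\frac{10}3W^\kappa .
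\]
This completes the proof.\hfill$\square$

\begin{thebibliography}{17}
\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Federated learning over wireless fading channels,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{wang} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{source} M. F. Ul Abrar and N. Michelusi, ``Biased over-the-air federated learning under wireless heterogeneity,'' arXiv:2403.19849, 2024.
\bibitem{journal} M. F. Ul Abrar and N. Michelusi, ``Biased federated learning under wireless heterogeneity,'' arXiv:2503.06078, 2025.
\bibitem{ncvx} M. F. Ul Abrar and N. Michelusi, ``Non-convex over-the-air heterogeneous federated learning: A bias--variance trade-off,'' arXiv:2510.26722, 2025.
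\bibitem{xiang} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{bach} F. Bach and E. Moulines, ``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,'' in \emph{NeurIPS}, 2011.
\bibitem{gower} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richt\'arik, ``SGD: General analysis and improved rates,'' in \emph{ICML}, 2019.
\bibitem{cortild} D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos, ``Bias-optimal bounds for stochastic gradient descent,'' arXiv:2505.17965, 2025.
\bibitem{aybat} N. S. Aybat, A. Fallah, M. G\"urb\"uzbalaban, and A. Ozdaglar, ``Robust accelerated gradient methods for smooth strongly convex functions,'' arXiv:1805.10579, 2018.
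\bibitem{mohammadi} H. Mohammadi, M. Razaviyayn, and M. R. Jovanovi\'c, ``Robustness of accelerated first-order algorithms for strongly convex optimization problems,'' arXiv:1905.11011, 2019.
\bibitem{dieuleveut} A. Dieuleveut, A. Durmus, and F. Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' \emph{Ann. Statist.}, 2020.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{corless} R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth, ``On the Lambert $W$ function,'' \emph{Adv. Comput. Math.}, 1996.
\end{thebibliography}

\end{document}
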